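# Minimax Estimation in Multivariate Response Regression with Hidden Variables and Dense Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden variables that are correlated with the features add a dense matrix $L^*$ to the sparse coefficient matrix of a multivariate response regression. Bing, Ning and Xu showed that the projection $\Theta^*$ of the sparse matrix away from the hidden loadings is identifiable, and they estimated it by the HIVE algorithm. With more features than observations, their error bound is informative only if $L^*$ is small. We show that this restriction is unnecessary. We propose a polynomial-time forward selection procedure that never estimates $L^*$. Under their signal conditions, and up to logarithmic factors, its bound is never worse than theirs in high dimension. It attains the oracle rate for every admissible $L^*$ when the sparsity lies between the number of hidden variables and the number of responses. In the Gaussian model we also determine the minimax rate up to constants. This rate is the same whether $L^*$ vanishes or is unrestricted, and it contains a second-order term which shows that the oracle rate is sometimes unattainable.

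## 1. Introduction

When many responses are regressed on the same features, unmeasured variables that affect the responses leave a low-rank trace in the data. This trace can be used to correct for them. We study the model of Bing, Ning and Xu [1],
$$Y=X\Psi^*+ZB^*+E,\qquad Z=XA^*+W .$$
Here $Y\in\mathbb R^{n\times m}$ and $X\in\mathbb R^{n\times p}$ are observed, $Z\in\mathbb R^{n\times K}$ is hidden, and $B^*$ has rank $K<m$. The nonzero rows of $\Psi^*$ form a set $S_*$ with $|S_*|\le s$. With $L^*=A^*B^*$ and $F^*=\Psi^*+L^*$, the model reads
$$Y=XF^*+WB^*+E. \tag{1.1}$$
Let $P_*$ be the projection onto the row space of $B^*$. The matrix $\Psi^*$ is not identifiable, and the target in [1] is $\Theta^*=\Psi^*P_*^\perp=F^*P_*^\perp$.

Let $\Lambda_1\ge\dots\ge\Lambda_K>0$ be the nonzero eigenvalues of $B^{*\top}\Sigma_WB^*$, where $\Sigma_W$ is the covariance of a row of $W$. The main result of [1] (Theorems 6 and 7 and Corollary 8) assumes a restricted eigenvalue condition and
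$$\Lambda_1\asymp\Lambda_K\asymp m,\qquad n^{-1}\|XF^*\|_{op}^2\lesssim m+s. \tag{1.2}$$
If $\|L^*\|_F^2\le R_*$, it states that the HIVE estimator satisfies, up to logarithms,
$$\frac{1}{\sqrt m}\|\widetilde\Theta-\Theta^*\|_{\ell_1/\ell_2}\lessapprox\frac{s}{\sqrt n}+\sqrt{\frac{s(m+s)}{m}}\;\mathrm{Err}, \tag{1.3}$$
$$\mathrm{Err}=\frac K{\sqrt n}+\min\Big\{\frac{\sigma_1R_*}{m}+\frac{Ks}{n},\ \frac{qK}{n},\ \sqrt{\frac{(p+\sigma_1s)KR_*}{nm}}+\frac{Ks}{n}\Big\},$$
where $q=\operatorname{rank}(X)$ and $\sigma_1=\|X\|_{op}^2/n$. The term $s/\sqrt n$ is the oracle rate, available when $B^*$ is known.

The dependence on $R_*$ is severe. Take an isotropic Gaussian design with $p\ge n$, and one hidden variable with $\|A^*\|_2=\Sigma_W=1$ and $\|B^*\|_2^2=m$. Then $R_*=m$ and $\mathrm{Err}\gtrsim1$, so (1.3) does not give consistency. It is suggested in [1, Section 3.4] that some restriction on $R_*$ is needed, because $XF^*$ is otherwise hard to estimate. We show that none is needed beyond (1.2).

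### 1.1. Our contributions

**Estimation of $\Theta^*$.** The rows of $XL^*$ lie in the row space of $B^*$, so this matrix does not bias principal component analysis (PCA). Only $X\Theta^*$ has to be removed. We do this by forward selection with two rules, one of which uses the whitened residual.

**Statistical guarantees.** Theorems 1 and 2 hold for sub-Gaussian errors and need neither pervasive factors nor a bound on $\Lambda_1$. Under (1.2) they give (1.3) with $\mathrm{Err}$ replaced by
$$\mathrm{Err}'=\sqrt{\frac Kn}+\frac{\sqrt K\,s}{n}+\sqrt{\frac sn\Big(1\wedge\frac{\sigma_1R_*}{m}\Big)}. \tag{1.4}$$
If $K\lesssim s\lesssim m$, the result is the oracle rate for every $R_*$. In the example above, a bound of order at least $\sqrt s$ becomes $s/\sqrt n$. For Gaussian errors of known variance, Theorem 4 removes the last term of (1.4), still in polynomial time.

**Minimax rate.** Consider the Gaussian model with error variance $\tau^2$, $\|F^*\|_{op}^2\le M$ and $\Lambda_1\asymp\Lambda_K\asymp\Lambda$. Under the dimension conditions of Theorem 5, the minimax squared Frobenius error is of order
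$$r_*^2=\frac{\tau^2s(m+\log p)}{n}+\frac{M\tau^2}{\Lambda}\Big\{\frac{Km}{n}+\Big(\frac{s\log p}{n}\Big)^2\Big\} \tag{1.5}$$
for every $R_*\in[0,\infty]$.

### 1.2. Related literature

The closest works are [1] and its sequel on inference [2]. Both apply PCA to the residuals of a lava fit [3] of $XF^*$, and both require that fit to be consistent (see Assumption 4 of [2]). We take the target and the final group-lasso step from [1]. Confounding of arbitrary strength is allowed in [4, 5], and [6] extends HIVE to generalized linear models, but these papers have fewer features than observations. Spectral deconfounding [7] treats $p>n$ when the dense perturbation is small. Convex decompositions into low-rank and compressed sparse parts [8] rely on incoherence between the two parts, which we do not assume.

Several of our tools have precedents. One selection rule is simultaneous orthogonal matching pursuit [9], applied after a projection. The other is a regularized form of the residual whitening used in rank-aware pursuit [10, 11]. Comparing the gain of one feature with that of a set is the device of [12]. Our analysis combines these through a log-determinant potential, in which the hidden variables cost only $K$ times a logarithm of their size.

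Section 4 uses the familiar duplication of Gaussian data, as in [13], and weights in the spirit of the debiased lasso [14, 15]. The lower bounds for the first two terms of (1.5) follow [16] and [13, 17]. The third adapts the mixture arguments of [18, 19].

### 1.3. Outline

Section 2 describes the estimator and Section 3 gives its guarantees. Section 4 treats Gaussian noise and the minimax rate. Section 5 covers unknown $K$ and heteroscedastic noise. Proofs are in the appendices.

### 1.4. Notation

The norm $\|V\|_{\ell_1/\ell_2}$ is the sum of the Euclidean norms of the rows of $V$. We write $d_k(V)$ for the $k$th singular value and $\|V\|_{(k)}=\{\sum_{i\le k}d_i^2(V)\}^{1/2}$. This is the supremum of $\langle U,V\rangle$ over matrices $U$ of rank at most $k$ with $\|U\|_F=1$.

The projection onto the span of the columns $X_j$, $j\in S$, is $\Pi_S$, and $Q_S=I_n-\Pi_S$. The set of rank-$K$ orthogonal projections of $\mathbb R^m$ is $\mathcal P_K$, and $P^\perp=I_m-P$. The symbol $\lessapprox$ hides constants and powers of $\log(nmp)$. We take $n,p\ge3$. Absorbing $\Sigma_W^{1/2}$ into $B^*$, we assume $\Sigma_W=I_K$.

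## 2. Estimation under homoscedastic noise

### 2.1. Estimation of $P_*$

Put $N=XF^*P_*+WB^*$. Then
$$Y=X\Theta^*+N+E,\qquad N=NP_*. \tag{2.1}$$
If $S\supseteq S_*$, then $Q_SY=Q_SN+Q_SE$ is a factor model with the correct loading space, whatever $L^*$ is. We therefore look for a small set that acts like a superset of $S_*$. An ordinary sparse fit may spend all its features on $XL^*$. Whitening the residual prevents this.

> **Algorithm 1.** Input: $X$, $Y$, $K$, an integer $T$ and a number $\Lambda>0$. Set $\mu=n\Lambda$ and $S_0=\emptyset$.
>
> 1. For $t=0,\dots,3T$, let $R_t=Q_{S_t}Y$, and let $P_t\in\mathcal P_K$ project onto $K$ leading right singular vectors of $R_t$. Compute
> $$g_t=\max_j\frac1n\big\|X_j^\top R_t(R_t^\top R_t+\mu I_m)^{-1/2}\big\|_2^2,\qquad h_t=\max_j\frac1n\big\|X_j^\top R_tP_t^\perp\big\|_2^2 .$$
> Form $S_{t+1}$ by adding one maximizer of each expression to $S_t$.
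> 2. Let $\bar g$ and $\bar h$ be the averages of $g_t$ and $h_t$ over $2T\le t<3T$. Choose $\hat t$ in this range with $g_{\hat t}\le2\bar g$ and $h_{\hat t}\le2\bar h$. Return $\widehat P=P_{\hat t}$.

Each inequality in step 2 fails in fewer than half of the rounds, so $\hat t$ exists.

### 2.2. Estimation of $\Theta^*$

As in [1], we finish with
$$\widetilde\Theta\in\arg\min_\Theta\ \frac1n\|Y\widehat P^\perp-X\Theta\|_F^2+\lambda\|\Theta\|_{\ell_1/\ell_2}. \tag{2.2}$$
The whole procedure consists of $3T+1$ projections and singular value decompositions, followed by one convex program.

## 3. Statistical guarantees

The design is deterministic. The first assumption is the distributional assumption of [1].

**Assumption 1.** The matrices $W$ and $E$ are independent and centered. The rows of $W$ are i.i.d. $\gamma_w$ sub-Gaussian vectors. The entries of $E$ are independent and $\gamma$ sub-Gaussian, with variance $\tau^2$.

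Let $\phi(d)$ be the smallest eigenvalue of $X_S^\top X_S/n$ over $|S|\le d$, and fix $\phi,c_0\in(0,1]$. Constants $C,c$ depend only on $(\gamma_w,\phi,c_0)$. The constant $C_1$ is sufficiently large in terms of the same quantities.

**Assumption 2.** With $\ell=\log(e+M/\Lambda+n\Lambda/\gamma^2)$:

(a) $\max_j\|X_j\|_2^2\le n$ and $\phi(7T)\ge\phi$;

(b) $n^{-1}\|XF^*\|_{op}^2\le M$ and $\Lambda_K\ge\Lambda\ge\gamma^2\max\{c_0,\ C_1(s+K)m/n\}$;

(c) $C_1s\ell(K+\log n)\le T\le n/(C_1\log p)$.

In this section $p$ may be replaced by $p\vee n$ in all logarithms and probabilities.

### 3.1. Statistical guarantees of estimating $P_*$

The part of the dense term that $d$ features can fit is measured by
$$D(d)=\max_{|S|\le d}n^{-1}\|\Pi_SXL^*\|_F^2\le\sigma_1\|L^*\|_F^2 .$$
The following lemma shows that the PCA criterion is curved around $P_*$ on every small superset of $S_*$. It needs no condition on $X$ or on the size of $F^*$.

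**Lemma 1.** Suppose Assumption 1 holds and $\Lambda_K\ge\Lambda\ge c_0\gamma^2(1\vee Km/n)$. Let $d\ge s$ satisfy $K+d\log p\le c_1n$, where $c_1>0$ depends only on $\gamma_w$. With probability at least $1-C/p$, for all $S\supseteq S_*$ with $|S|\le d$ and all $P\in\mathcal P_K$, the number $a=\|Q_SNP^\perp\|_F$ satisfies
$$n\Lambda\|P-P_*\|_F^2\le2n\|B^*P^\perp\|_F^2\le4a^2, \tag{3.1}$$
$$\|Q_SYP^\perp\|_F^2-\|Q_SYP_*^\perp\|_F^2\ge a^2-2\zeta a, \tag{3.2}$$
where
$$\zeta^2=C\gamma^2\Big[Km+\log p+\Big\{1\wedge\Big(\frac{D(d)}\Lambda+\frac{K+d\log p}{n}\Big)\Big\}d\log p\Big].$$

Now put $D_*=D(7T)$ and
$$\rho=1\wedge\Big(\frac{D_*}{\Lambda}+\frac{T\log p}{n}+\frac{\gamma^2sm}{n\Lambda}\Big),\qquad \xi^2=\frac{\gamma^2}{n}\big\{Km+\log p+\rho\,(sm+T\log p)\big\}. \tag{3.3}$$

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-C/p$, the output of Algorithm 1 satisfies
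$$\Lambda\|\widehat P-P_*\|_F^2\le2\|B^*\widehat P^\perp\|_F^2\le C\xi^2 .$$

Since $\rho\le1$, a large $L^*$ affects this bound only through the logarithm $\ell$ in the choice of $T$.

### 3.2. Statistical guarantees of estimating $\Theta^*$

**Theorem 2.** Under Assumptions 1 and 2, let
$$r^2=\frac{\gamma^2s(m+\log p)}{n}+\Big(1+\frac M\Lambda\Big)\xi^2,$$
and take $\lambda\ge Cr/\sqrt s$ in (2.2). With probability at least $1-C/p$,
$$\|\widetilde\Theta-\Theta^*\|_F\le C\lambda\sqrt s,\qquad\|\widetilde\Theta-\Theta^*\|_{\ell_1/\ell_2}\le C\lambda s. \tag{3.4}$$

**Corollary 3.** Suppose also that $\gamma\asymp1$, $\Lambda\asymp m$ and $M\lesssim m+s$. Take the smallest admissible $T$ and $\lambda$. Then (1.3) holds with $\mathrm{Err}'$ from (1.4) in place of $\mathrm{Err}$. If $K\lesssim s\lesssim m$, then for every value of $R_*$ and $\sigma_1$,
$$m^{-1/2}\|\widetilde\Theta-\Theta^*\|_{\ell_1/\ell_2}\lessapprox s/\sqrt n .$$

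**Remark 1 (Comparison with HIVE).** The last term of (1.4) is at most each of $\sigma_1R_*/m+s/n$, $\sqrt{s/n}$ and $\sqrt{\sigma_1sR_*/(nm)}$. Hence $\mathrm{Err}'\lesssim\mathrm{Err}$ whenever $q\ge n/2$, and a factor $\sqrt K$ is gained even at $R_*=0$. If $q<n/2$, the least squares residual is already free of $F^*$, so the difficulty studied here does not arise.

**Remark 2 (Validity of Assumption 2).** In Corollary 3, parts (b) and (c) only require $n$ to exceed $sK$ by logarithmic factors. For comparison, $\mathrm{Err}\to0$ requires $sK=o(n)$.

Part (a) is stronger than the restricted eigenvalue condition of order $s$ used in [1]. After rescaling, it holds with high probability for sub-Gaussian designs with bounded variances and covariance eigenvalues bounded below. This follows from [20, Theorem 5.39] and a union bound.

The stronger condition is a cost of fast computation. Suppose $(\widehat S,\widehat P)$ instead minimizes $\|Q_SYP^\perp\|_F$ over $|S|\le s$ and $P\in\mathcal P_K$. For $S=\widehat S\cup S_*$, the left side of (3.2) is then at most $\|\Pi_SE\|_F^2$. Lemmas 1 and 3 with $d=2s$ give
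$$\Lambda\|\widehat P-P_*\|_F^2\lesssim\gamma^2\{Km+s(m+\log p)\}/n$$
for any design. When $K\lesssim s\lesssim m$ and $s\log p\le cn$, inserting this in [1, Theorem 6] yields the oracle rate under the assumptions of [1], with no extra logarithm.

## 4. Sharp rates under Gaussian noise

In this section $E_{ij}\sim N(0,\tau^2)$ with $\tau$ known. Draw an independent copy $E'$ of $E$ and put $Y^\pm=Y\pm E'$. The errors $E^\pm=E\pm E'$ are independent with variance $2\tau^2$. From $(X,Y^+)$ we construct $\Omega\in\mathbb R^{n\times K}$ with orthonormal columns. We then estimate $P_*$ by the projection $\check P$ onto the row space of $\Omega^\top Y^-$.

### 4.1. A polynomial-time bound free of $D_*$

Run step 1 of Algorithm 1 on $Y^+$ up to round $T'=\lfloor c_1n/(4\log p)\rfloor$. Let $t'$ minimize $g_t$ over $3T\le t<T'$, and let $\Omega$ consist of $K$ leading left singular vectors of $R_{t'}$.

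**Theorem 4.** Suppose Assumptions 1 and 2 hold with $\gamma^2=2\tau^2$, and $\Lambda\ge C_1\tau^2$. Define $\rho_0$ and $\xi_0$ by (3.3) with $D_*$ replaced by $0$. With probability at least $1-C/p$,
$$\Lambda\|\check P-P_*\|_F^2\le C\xi_0^2 .$$
On the same event, (2.2) with $\check P$ satisfies (3.4) whenever
$$s\lambda^2\ge C\{\tau^2s(m+\log p)/n+(M+\Lambda_1)\xi_0^2/\Lambda\}.$$

Under (1.2), this deletes the last term of (1.4). The oracle rate is then attained up to logarithms for every $R_*$ if $K\lesssim s$ and $Ks^2\lesssim mn$.

### 4.2. The minimax rate

Let $X$ and $W$ have independent standard normal entries, and fix $C_0\ge1$. Let $\mathcal M(R_*)$ be the set of $(\Psi^*,A^*,B^*)$ with
$$|S_*|\le s,\qquad\|L^*\|_F^2\le R_*,\qquad\|F^*\|_{op}^2\le M,\qquad\Lambda\le\Lambda_K\le\Lambda_1\le C_0\Lambda .$$
Let $\mathcal L(\Delta)$ denote either $\|\Delta\|_F$ or $s^{-1/2}\|\Delta\|_{\ell_1/\ell_2}$.

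**Theorem 5.** Let $C_2$ be a sufficiently large constant, and suppose
$$p\ge s^3\vee C_2,\qquad s\ge2,\qquad n\ge C_2s\log p,\qquad K\le s\wedge(m/2),$$
$$\Lambda\ge C_2\tau^2(1\vee Km/n),\qquad M\ge\tau^2s(m+\log p)/n .$$
With $r_*$ as in (1.5), and with constants depending only on $C_0$, the following hold.

(i) Every estimator, randomized or not, satisfies
$$\sup_{\mathcal M(0)}\mathbb P\{\mathcal L(\widehat\Theta-\Theta^*)\ge cr_*\}\ge1/3 .$$

(ii) If $K\le\log p$ or $s\le m$, then for each $u\ge1$ there is a randomized estimator with
$$\sup_{\mathcal M(\infty)}\mathbb P\{\mathcal L(\widehat\Theta-\Theta^*)\ge C\sqrt u\,r_*\}\le e^{-u}+C/p .$$

The lower bound uses no dense confounding, and the upper bound allows any. So the minimax rate does not depend on $R_*$.

**Remark 3 (When the oracle rate is attainable).** Take $\tau\asymp1$, $\Lambda\asymp m$ and $M\asymp m+s$, as in (1.2). Under the conditions of Theorem 5(ii), the minimax rate for the loss in (1.3) is
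$$s\sqrt{\frac{m+\log p}{mn}}+\frac{s^2\log p}{mn}.$$
The oracle rate is therefore attainable if and only if $s^2\log^2p\lesssim nm(m+\log p)$. For bounded $m$, Theorem 4 attains the minimax rate up to logarithms. In that case the term $s^2/n$ in [1, Remark 6] cannot be removed by any method.

## 5. Practical considerations

### 5.1. Selection of $K$

Suppose Assumptions 1 and 2 hold and $\Lambda\ge C_1\gamma^2$. Choosing $T$ requires only an upper bound on $K$. Run Algorithm 1 adding only the maximizer for $g_t$, which does not involve $K$, and let $t$ minimize $g_t$ over $[2T,3T)$. With probability at least $1-C/p$, exactly $K$ singular values of $R_t$ exceed $\sqrt\mu/2$. The proof is at the end of Appendix A.2.

### 5.2. Heteroscedastic noise

Suppose the rows of $E$ have a general diagonal covariance $\Sigma_E$, and put $\omega=\min_x\|\Sigma_E-xI_m\|_{(2K)}$. Theorems 1 and 2 then hold with $\xi^2+\omega^2/\Lambda$ in place of $\xi^2$; see the end of Appendix A.1. The corresponding bias term in [1, Theorem 11] involves the full Frobenius norm.

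## 6. Discussion

Estimating $\Theta^*$ does not require consistent prediction of $Y$ from $X$, and dense confounding has no minimax cost beyond its contribution to $\|F^*\|_{op}$.

Three limitations remain. First, the estimator in Theorem 5(ii) uses exhaustive search, and we do not know whether (1.5) is attainable in polynomial time in all regimes. Second, the exact rate is not determined when both $K>\log p$ and $s>m$. Third, unlike the H-HIVE algorithm of [1], our procedure does not remove the heteroscedastic bias for fixed $m$.

## References

1. X. Bing, Y. Ning and Y. Xu. Adaptive estimation in multivariate response regression with hidden variables. *Ann. Statist.* 50 (2022), 640–672. Numbering follows arXiv:2003.13844.
2. X. Bing, W. Cheng, H. Feng and Y. Ning. Inference in high-dimensional multivariate response regression with hidden variables. *J. Amer. Statist. Assoc.* (2024), 2066–2077.
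3. V. Chernozhukov, C. Hansen and Y. Liao. A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.* (2017).
4. J. Wang, Q. Zhao, T. Hastie and A. Owen. Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* (2017).
5. J.-H. Du, L. Wasserman and K. Roeder. Simultaneous inference for generalized linear models with unmeasured confounders. *J. Amer. Statist. Assoc.* (2025).
6. I. Lee and Y. Ning. G-HIVE: Parameter estimation and approximate inference for multivariate response generalized linear models with hidden variables. arXiv:2509.00196.
7. D. Ćevid, P. Bühlmann and N. Meinshausen. Spectral deconfounding via perturbed sparse linear models. *J. Mach. Learn. Res.* (2020).
8. M. Mardani, G. Mateos and G. Giannakis. Recovery of low-rank plus compressed sparse matrices with application to unveiling traffic anomalies. *IEEE Trans. Inform. Theory* (2013).
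9. J. Tropp, A. Gilbert and M. Strauss. Algorithms for simultaneous sparse approximation. Part I. *Signal Process.* (2006).
10. M. Davies and Y. Eldar. Rank awareness in joint sparse recovery. *IEEE Trans. Inform. Theory* (2012).
11. K. Lee, Y. Bresler and M. Junge. Subspace methods for joint sparse recovery. *IEEE Trans. Inform. Theory* (2012).
12. A. Das and D. Kempe. Submodular meets spectral. *ICML* (2011).
13. T. Cai, Z. Ma and Y. Wu. Sparse PCA: Optimal rates and adaptive estimation. *Ann. Statist.* (2013).
14. C.-H. Zhang and S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* (2014).
15. A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* (2014).
16. K. Lounici, M. Pontil, S. van de Geer and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* (2011).
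17. V. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* (2013).
18. Z. Ren, T. Sun, C.-H. Zhang and H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* (2015).
19. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.* (2017).
20. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge Univ. Press (2012).
21. E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* (2011).
22. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* (2013).
23. A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer (2009).
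24. P. Massart. *Concentration Inequalities and Model Selection.* Springer (2007).
25. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* (1963).
26. R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* (2016).

## Appendix A. Main proofs

We write $B=B^*$. Lemmas 2–4 are stated and proved in Appendix B.

### A.1. Proof of Lemma 1: curvature of the PCA criterion

Work on the event of Lemma 3. Display (3.1) follows from (B.1), together with $\|P-P_*\|_F^2=2\|P_*P^\perp\|_F^2$ and $B^\top B\succeq\Lambda P_*$.

Since $Q_SY=Q_S(N+E)$ and $NP_*^\perp=0$, the left side of (3.2) equals
$$a^2+2\langle Q_SNP^\perp,E\rangle+\langle E^\top Q_SE,\,P_*-P\rangle. \tag{A.1}$$
Put $x_0=Km+\log p$, $x_1=Km+d\log p$ and $\eta=D(d)/\Lambda+(K+d\log p)/n$.

*The linear term.* Let $\Pi'=\Pi_S-\Pi_{S_*}$. Given $W$, the column spaces of $Q_{S_*}N$, $Q_SN$ and $\Pi'N$ are fixed and have dimension at most $K$. Apply Lemma 2 and a union bound over $S$. With probability at least $1-C/p$, the projections of $E$ onto these three spaces have Frobenius norms at most $C\gamma\sqrt{x_0}$, $C\gamma\sqrt{x_1}$ and $C\gamma\sqrt{x_1}$, respectively. In particular
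$$|\langle Q_SNP^\perp,E\rangle|\le C\gamma\sqrt{x_1}\,a,$$
which suffices if $\eta>1$.

Suppose $\eta\le1$. We have $\Pi'N=\Pi'(XL^*+WB)$ and $L^*=L^*P_*$. By (B.2) and (3.1),
$$a':=\|\Pi'NP^\perp\|_F\le\big\{\sqrt{nD(d)/\Lambda}+\|\Pi_SW\|_{op}\big\}\|BP^\perp\|_F\le C\sqrt\eta\,a .$$
Writing $Q_S=Q_{S_*}-\Pi'$ gives
$$|\langle Q_SNP^\perp,E\rangle|\le C\gamma\{(a+a')\sqrt{x_0}+a'\sqrt{x_1}\}\le C\gamma\sqrt{x_0+\eta d\log p}\;a .$$

*The quadratic term.* The matrix $P_*-P$ has trace zero and rank at most $2K$. We may therefore subtract $\operatorname{tr}(Q_S)\tau^2I_m$ from $E^\top Q_SE$. Apply the last bound of Lemma 2 to $I_n$ and to every $\Pi_S$. By (3.1), the last term of (A.1) is at most, in absolute value,
$$C\gamma^2(\sqrt{nx_0}+x_1)\frac{a}{\sqrt{n\Lambda}}\le C\gamma\sqrt{x_0+(d\log p)^2/n}\;a .$$
The inequality uses the lower bound on $\Lambda$. Since $d\log p/n\le1\wedge\eta$, this proves (3.2). ∎

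In the setting of Section 5.2, centering leaves the additional term $\operatorname{tr}(Q_S)\langle\Sigma_E,P_*-P\rangle$. Its absolute value is at most $2\omega\sqrt{n/\Lambda}\,a$, so $\zeta$ increases by $\omega\sqrt{n/\Lambda}$. Equal variances are used nowhere else in the proofs of Theorems 1 and 2.

### A.2. Proof of Theorem 1: convergence rate of $\widehat P$

Work on the events of Lemmas 1 and 3 with $d=7T$. The rest of the proof is deterministic, and its constants $C$ do not depend on $C_1$. Define
$$G_S=Y^\top Q_SY+\mu I_m,\qquad f(S)=\log\det G_S,$$
$$\bar S_t=S_t\cup S_*,\qquad J_t=(\Pi_{\bar S_t}-\Pi_{S_t})Y,\qquad v_t=\|R_tP_t^\perp\|_F^2-\|EP_*^\perp\|_F^2 .$$
Then $f$ is nonincreasing under inclusion, $|\bar S_t|\le d$ for $t\le3T$, and $G_{S_t}=G_{\bar S_t}+J_t^\top J_t$.

*Step 1: three elementary facts.* If $Q_{S_t}X_j\ne0$, adding feature $j$ subtracts $R_t^\top X_jX_j^\top R_t/\|Q_{S_t}X_j\|_2^2$ from $R_t^\top R_t$. Otherwise $X_j^\top R_t=0$. Using $\|Q_{S_t}X_j\|_2^2\le n$, the inequality $-\log(1-x)\ge x$ and the optimality of $P_{t+1}$, we get
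$$f(S_{t+1})\le f(S_t)-g_t,\qquad v_{t+1}\le v_t-h_t. \tag{A.2}$$

Next, $\Pi_{\bar S_t}-\Pi_{S_t}$ projects onto the columns of $Q_{S_t}X_{S_*\setminus S_t}$. By Assumption 2(a), their Gram matrix is at least $n\phi I$. Hence for every matrix $V$,
$$\|J_tV\|_F^2\le\frac{s}{n\phi}\max_j\|X_j^\top R_tV\|_2^2. \tag{A.3}$$

Finally, $\|E\|_{op}^2\le C\mu$ by (B.1) and Assumption 2(b). For $S\supseteq S_*$ with $|S|\le d$, (B.1) gives $\sqrt{n/2}\,\|Bv\|_2\le\|Q_SYv\|_2+\|Ev\|_2$. Together with (1.1), this yields
$$nB^\top B\preceq CG_S,\qquad Y^\top Y+N^\top N\preceq C(1+M/\Lambda)G_S\preceq Ce^\ell G_S. \tag{A.4}$$

*Step 2: the potential reaches its value at $S_*$.* Let $\nu_i$ be the eigenvalues of $G_{\bar S_t}^{-1/2}J_t^\top J_tG_{\bar S_t}^{-1/2}$. At most $s$ of them are nonzero, and $\nu_i\le Ce^\ell$ by (A.4). By (A.3),
$$\sum_i\frac{\nu_i}{1+\nu_i}=\|J_tG_{S_t}^{-1/2}\|_F^2\le\frac{sg_t}{\phi}. \tag{A.5}$$
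Since $\log(1+\nu)\le\{1+\log(1+\nu)\}\nu/(1+\nu)$, we obtain
$$u_t:=f(S_t)-f(S_*)\le f(S_t)-f(\bar S_t)=\sum_i\log(1+\nu_i)\le Cs\ell\,g_t .$$
Also $u_0\le Cs\ell$. By (A.2), $u_{t+1}\le\{1-1/(Cs\ell)\}u_t$. Assumption 2(c) then gives
$$u_T\le Cs\ell\,e^{-T/(Cs\ell)}\le T/n. \tag{A.6}$$

*Step 3: the potential cannot fall much further.* Let $S\supseteq S_*$ with $|S|\le d$, and put $\Pi'=\Pi_S-\Pi_{S_*}$. Then
$$G_{S_*}\preceq G_S+2N^\top\Pi'N+2E^\top\Pi'E .$$
By concavity of the log-determinant,
$$f(S_*)-f(S)\le\log\det\big(I+2G_S^{-1/2}N^\top\Pi'NG_S^{-1/2}\big)+2\|\Pi_SE\|_F^2/\mu .$$
The first term is at most $CK\ell$, by (A.4) and $\operatorname{rank}(N)\le K$. It is also at most $2\|\Pi'(XL^*+WB)G_S^{-1/2}\|_F^2$. Using (A.4), (B.2) and (B.3), we conclude that
$$f(S_*)-f(S)\le C\min\Big\{K\ell,\ \frac{D(d)}\Lambda+\frac{d(K+\log p)}n\Big\}+\frac{C\gamma^2d(m+\log p)}{\mu}. \tag{A.7}$$

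Set
$$\delta=\frac{2s}{\phi T}\sum_{t=T}^{3T-1}g_t .$$
By (A.2), the sum is at most $u_T+f(S_*)-f(\bar S_{3T})$. Therefore
$$\delta\le C\Big[\frac sn+\min\Big\{\frac{sK\ell}{T},\ \frac{D_*}\Lambda+\frac{s(K+\log p)}n\Big\}+\frac{\gamma^2s(m+\log p)}{n\Lambda}\Big]\le C\min\Big\{\frac1{C_1},\,\rho\Big\}.$$
Call round $t$ *good* if $sg_t/\phi\le\delta$. At least half of the rounds in $[T,2T)$ are good, and so is $\hat t$.

*Step 4: PCA in a good round.* Take $C_1$ large enough that $\delta\le1/2$. In a good round, (A.5) gives $\sum_i\nu_i\le2\delta$. Thus for every $V$,
$$\|J_tV\|_F^2\le2\delta\,\|G_{\bar S_t}^{1/2}V\|_{op}^2. \tag{A.8}$$
Write $Q=Q_{\bar S_t}$, $a_t=\|QNP_t^\perp\|_F$ and $b_t=\|J_tP_t^\perp\|_F$. Since
$$QY(P_*-P_t)=QNP_t^\perp+QE(P_*-P_t),$$
display (3.1) yields
$$\|G_{\bar S_t}^{1/2}(P_*-P_t)\|_F^2\le2a_t^2+(2\|E\|_{op}^2+\mu)\|P_*-P_t\|_F^2\le Ca_t^2 .$$
Hence $\|J_tP_*^\perp\|_F\le b_t+\kappa a_t$, where $\kappa=C\sqrt\delta\le1/2$ for large $C_1$.

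By the definition of $P_t$, we have $\|R_tP_t^\perp\|_F^2\le\|R_tP_*^\perp\|_F^2$. Split $R_t=QY+J_t$ orthogonally and apply (3.2):
$$a_t^2-2\zeta a_t\le\|J_tP_*^\perp\|_F^2-b_t^2\le2\kappa a_tb_t+\kappa^2a_t^2 .$$
It follows that
$$a_t\le3(\zeta+\kappa b_t),\qquad v_t\le\|J_tP_*^\perp\|_F^2\le6(b_t^2+\zeta^2). \tag{A.9}$$
The first bound on $v_t$ uses $QYP_*^\perp=QEP_*^\perp$. Taking $V=P_*^\perp$ in (A.8) also gives $v_t\le C\mu$.

*Step 5: the second rule makes $b_t$ small.* By (A.3), $h_t\ge\phi b_t^2/s$. So (A.2) and (A.9) show that $(v_t-6\zeta^2)_+$ contracts by the factor $1-\phi/(6s)$ in every good round. It never increases in any round. Start from the first good round in $[T,2T)$ and use $e^\ell\ge\mu/\gamma^2$ to get
$$v_{2T}\le6\zeta^2+C\mu\,e^{-\phi T/(12s)}\le6\zeta^2+C\gamma^2 .$$
In the other direction, (3.2) and (B.3) give
$$v_{3T}\ge\|Q_{\bar S_{3T}}YP_{3T}^\perp\|_F^2-\|EP_*^\perp\|_F^2\ge-\zeta^2-C\gamma^2T(m+\log p).$$
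By (A.2), $T\bar h\le v_{2T}-v_{3T}$. Therefore
$$b_{\hat t}^2\le2s\bar h/\phi\le C\{\zeta^2+\gamma^2s(m+\log p)\}. \tag{A.10}$$
Inserting this in (A.9) gives
$$a_{\hat t}^2\le C\{\zeta^2+\rho\gamma^2s(m+\log p)\}\le Cn\xi^2 .$$
Display (3.1) completes the proof. ∎

*Proof of the claim in Section 5.1.* Steps 2 and 3 and display (A.8) do not use the second rule, and the chosen round is good. The extra condition gives $\|E\|_{op}\le\sqrt\mu/8$. By (B.1),
$$d_K(R_t)\ge d_K(Q_{\bar S_t}Y)\ge\sqrt{\mu/2}-\sqrt\mu/8>\sqrt\mu/2. \tag{A.11}$$
On the other hand, for large $C_1$,
$$d_{K+1}^2(R_t)\le\|R_tP_*^\perp\|_{op}^2\le2\delta(\|E\|_{op}^2+\mu)+\|E\|_{op}^2<\mu/4 .\qquad∎$$

### A.3. Proofs of Theorem 2 and Corollary 3: convergence rate of $\widetilde\Theta$

For any $\widehat P\in\mathcal P_K$,
$$Y\widehat P^\perp=X\Theta^*+\Xi+E\widehat P^\perp,\qquad\Xi=XF^*(P_*-\widehat P)+WB\widehat P^\perp. \tag{A.12}$$
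Theorem 1 and (B.1) give $\|\Xi\|_F^2\le Cn(1+M/\Lambda)\xi^2$. By Lemma 2 and a union bound, with probability at least $1-1/p$,
$$\max_j\|X_j^\top E\widehat P^\perp\|_2\le\max_j\|X_j^\top E\|_2\le C\gamma\sqrt{n(m+\log p)}. \tag{A.13}$$
Lemma 4 now proves Theorem 2.

In Corollary 3 we have $T\lessapprox sK\le sm$. Therefore
$$\frac{\xi^2}m\lessapprox\frac{K+\rho s}{n},\qquad\rho\lessapprox\Big(1\wedge\frac{\sigma_1R_*}m\Big)+\frac{sK}n,\qquad1+\frac M\Lambda\lesssim\frac{m+s}m .$$
These give (1.4). The last claim follows from $\rho\le1$. ∎

### A.4. Proof of Theorem 4: removing $D_*$

We begin with a bound valid for any orthonormal $\Omega$ computed from $(X,Y^+)$. With probability at least $1-C/p$, we have $\|E^\pm\|_{op}\le\sqrt\mu/8$. Suppose that
$$d_K(\Omega^\top Y^+)\ge\sqrt\mu/2. \tag{A.14}$$
Then $d_K(\Omega^\top Y^-)\ge\sqrt\mu/4$, and so
$$\frac{\sqrt\mu}4\|\check PP_*^\perp\|_F\le\|\Omega^\top Y^-P_*^\perp\|_F\le\|\Omega^\top X\Theta^*\|_F+\|\Omega^\top E^-\|_F .$$
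Because $\Omega$ is independent of $E^-$, the square of the last term is distributed as $2\tau^2\chi^2_{Km}$. Outside a further event of probability $e^{-u}$, condition (A.14) therefore implies
$$n\Lambda\|\check P-P_*\|_F^2\le C\{\|\Omega^\top X\Theta^*\|_F^2+\tau^2(Km+u)\}. \tag{A.15}$$

Now take $\Omega$ from Section 4.1, and apply Appendix A.2 to $Y^+$. For large $C_1$ we have $T'\ge6T$, and Lemma 3 also holds with $d=3T'$. Displays (A.4), (A.7) and (A.11) use no sparse eigenvalue condition, so they hold for this larger $d$. The columns of $\Omega$ lie in the range of $Q_{S_{t'}}$, so (A.11) gives (A.14). By (A.2), (A.6) and (A.7),
$$sg_{t'}\le\frac{Cs}{T'}\Big\{K\ell+\frac{\gamma^2T'(m+\log p)}\mu\Big\}\le C\rho_0 .$$
Since $d_K^2(R_{t'})\ge\mu/4$, the definition of $g_{t'}$ gives $\|X_j^\top\Omega\|_2^2\le5ng_{t'}$ for every $j$.

Let $S=S_{\hat t}$, which is contained in $S_{t'}$. Then $\Omega^\top X_S=0$. By the Cauchy–Schwarz inequality and Assumption 2(a),
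$$\|\Omega^\top X\Theta^*\|_F^2\le5nsg_{t'}\|\Theta^*_{S^c}\|_F^2\le C\rho_0\|Q_SX\Theta^*\|_F^2 .$$
Moreover,
$$Q_SX\Theta^*=J_{\hat t}P_*^\perp-(\Pi_{\bar S_{\hat t}}-\Pi_S)E^+P_*^\perp .$$
By (A.9), (A.10) and (B.3), its squared Frobenius norm is at most $C\gamma^2(Km+sm+T\log p)$. Since $\rho_0\le1$, display (A.15) with $u=\log p$ proves the first claim.

The second claim follows from (A.12), (A.13) and Lemma 4, because $\|B\check P^\perp\|_F^2\le\Lambda_1\|\check P-P_*\|_F^2$. ∎

### A.5. Proof of Theorem 5(ii): the upper bound

*The estimator.* Let $z^2=C_3\tau^2(Km+s\log p)$, with $C_3$ a large constant. Let $\mathcal F$ be the set of matrices $\Theta$ with at most $s$ nonzero rows for which some $P\in\mathcal P_K$ satisfies
$$\|\Pi_S(Y^+P^\perp-X\Theta)\|_{(K)}\le z,\qquad\|Q_SY^+P^\perp\|_F^2\le\min_{P'\in\mathcal P_K}\|Q_SY^+P'^\perp\|_F^2+z^2 \tag{A.16}$$
for every $S$ of size at most $2s$ that contains the row support of $\Theta$.

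Choose an orthonormal $\Omega$ satisfying (A.14) and
$$\sup_{\Theta\in\mathcal F}\|\Omega^\top X\Theta\|_F\le C_3z\sqrt{s\log p/n}. \tag{A.17}$$
If there is none, choose $\Omega$ arbitrarily. The conditions are semialgebraic, so the choice can be made measurable. Use the resulting $\check P$ in (2.2), with $\lambda=C\sqrt{u/s}\,r_*$.

*The truth belongs to $\mathcal F$.* Replacing $(\Psi^*,L^*)$ by $(\Theta^*,F^*P_*)$ changes neither the data nor the target. We may thus assume that $S_*$ is the row support of $\Theta^*$.

Apply Lemmas 1 and 3 to $Y^+$ with $d=2s$, conditionally on $X$. For large $C_3$ we have $\zeta\le z$. The hypothesis of part (ii) gives $Ks\le Km+s\log p$. Hence Lemma 2 yields
$$\max_{|S|\le2s}\|\Pi_SE^+\|_{(K)}\le z$$
with probability at least $1-1/p$. This bound and (3.2) show that $(\Theta^*,P_*)$ satisfies (A.16).

*A feasible $\Omega$ exists.* Let $Q_0$ project onto the orthogonal complement of the column space of $XF^*$. That column space has dimension at most $s+K$. Let $\Pi_S^0$ project onto the column space of $Q_0X_S$. These projections do not depend on $W$. As in the proof of Lemma 3, with probability at least $1-C/p$,
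$$W^\top Q_0W\succeq\frac n2I_K,\qquad\max_{|S|\le2s}\|\Pi_S^0W\|_{op}^2\le Cs\log p .$$
Put $\Omega_0=Q_0W(W^\top Q_0W)^{-1/2}$. Then
$$\Omega_0^\top Y^+=(W^\top Q_0W)^{1/2}B+\Omega_0^\top E^+,$$
so $\Omega_0$ satisfies (A.14).

Take $\Theta\in\mathcal F$ with an associated $P$, and let $S$ be the union of its support with $S_*$. By (A.16) and (3.2), the number $a=\|Q_SNP^\perp\|_F$ satisfies $a^2-2za\le z^2$. Thus $a\le3z$, and $\|WBP^\perp\|_F\le2a\le6z$. Since
$$\Pi_SY^+=XF^*+WB-Q_SN+\Pi_SE^+\quad\text{and}\quad Q_0XF^*=0,$$
we have
$$Q_0X\Theta=Q_0\big\{WBP^\perp-Q_SNP^\perp+\Pi_SE^+P^\perp-\Pi_S(Y^+P^\perp-X\Theta)\big\}.$$
It follows that $\|Q_0X\Theta\|_{(K)}\le11z$. As $W$ has $K$ columns,
$$\|\Omega_0^\top X\Theta\|_F\le\sqrt{2/n}\,\|\Pi_S^0W\|_{op}\|Q_0X\Theta\|_{(K)}\le Cz\sqrt{s\log p/n},$$
where $C$ does not depend on $C_3$. Hence $\Omega_0$ satisfies (A.17).

*Conclusion.* Since $\Theta^*\in\mathcal F$, displays (A.15) and (A.17) give
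$$\Lambda\|\check P-P_*\|_F^2\le Cu\tau^2\{Km/n+(s\log p/n)^2\}.$$
With probability at least $1-C/p$, the Gaussian design satisfies
$$\max_j\|X_j\|_2^2\le2n,\qquad\phi(513s)\ge1/2,\qquad\|XF^*\|_{op}^2\le4nM .$$
This follows from the singular value bound quoted in the proof of Lemma 3, a union bound, and $\operatorname{rank}(F^*)\le2s$. In (A.12) we therefore have
$$\|\Xi\|_F^2\le Cn(M+\Lambda)\|\check P-P_*\|_F^2\le Cn\,u\,r_*^2,$$
using $K\le s$ and $s\log p\le n$. Display (A.13) and Lemma 4 finish the proof. ∎

### A.6. Proof of Theorem 5(i): the lower bound

All constructions have $A^*=0$ and $B^\top B=\Lambda P_*$. Differences of targets have at most $2s$ nonzero rows. Hence a separation of order $\sqrt s\,\varrho$ in $\ell_1/\ell_2$ norm gives a separation of order $\varrho$ in both losses. It suffices to treat each term of (1.5) separately. Recall that $m-K\ge m/2$.

We use two standard facts.

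- Suppose $n_0\ge2$ parameters have targets that are pairwise $2\varrho$ apart, and their Kullback–Leibler divergences from one of them are at most $c\log n_0$, for a small absolute $c$. Then every estimator errs by at least $\varrho$ with probability at least $1/3$ under one of them [23, Theorems 2.2 and 2.5].
- By the Varshamov–Gilbert lemma [23, Lemma 2.9], there is a set $\mathcal V_k\subseteq\{0,1\}^{k\times(m-K)}$ containing $0$, with at least $2\vee2^{k(m-K)/8}$ elements and pairwise Hamming distances at least $k(m-K)/8$. Its elements are at least $k\sqrt{m-K}/8$ apart in $\ell_1/\ell_2$ norm.

*The first term.* Fix $P_*=P_0:=\operatorname{diag}(I_K,0)$ and support $\Psi^*$ on the last $m-K$ columns, so that $\Theta^*=\Psi^*$. The divergence between two such parameters is $n\|\Psi-\Psi'\|_F^2/(2\tau^2)$.

Placing $\epsilon\mathcal V_s$ in the first $s$ rows, with $\epsilon^2=c\tau^2/n$, gives $\varrho^2\asymp\tau^2sm/n$.

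By [24, Lemma 4.10], there are at least $\exp\{cs\log(p/s)\}$ binary vectors of length $p$ and weight $s$ with pairwise Hamming distances at least $s/2$. Placing $\epsilon$ times these vectors in the last column, with $\epsilon^2=c\tau^2\log p/n$, gives $\varrho^2\asymp\tau^2s\log p/n$. In both families $\|\Psi^*\|_F^2\le M$.

*The second term.* For $\Gamma\in\mathbb R^{K\times(m-K)}$ with $\|\Gamma\|_{op}\le1/2$, define
$$P_\Gamma=\frac12I_m+\frac12\begin{pmatrix}(I-4\Gamma\Gamma^\top)^{1/2}&2\Gamma\\2\Gamma^\top&-(I-4\Gamma^\top\Gamma)^{1/2}\end{pmatrix}.$$
The block matrix is a symmetric involution with trace $2K-m$, so $P_\Gamma\in\mathcal P_K$. Also
$$\|P_\Gamma-P_0\|_F^2=\operatorname{tr}\{I-(I-4\Gamma\Gamma^\top)^{1/2}\}\le4\|\Gamma\|_F^2 .$$

Let $k=\lfloor s/K\rfloor$, so that $kK\ge s/2$. Let the nonzero rows of $\Psi^*$ be $k$ copies of each $\sqrt{M/k}\,e_i^\top$, $i\le K$. Then $\|\Psi^*\|_{op}^2=M$. Let $P_*=P_\Gamma$ with $\Gamma\in\epsilon\mathcal V_K$ and $\epsilon^2=c\tau^2/(n\Lambda)$. The condition on $\Lambda$ ensures $\|\Gamma\|_F\le1/2$. The divergence from $\Gamma=0$ is
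$$\frac{n\Lambda^2}{4\tau^2(\Lambda+\tau^2)}\|P_\Gamma-P_0\|_F^2\le cK(m-K).$$
The upper right block of $P_\Gamma$ is $\Gamma$. Hence the targets $\Psi^*P_\Gamma^\perp$ are at least $\sqrt{Mk}\,\epsilon K\sqrt{m-K}/8$ apart in $\ell_1/\ell_2$ norm. This gives $\varrho^2\asymp M\tau^2Km/(n\Lambda)$.

*The third term.* We may assume $M\ge\Lambda$, since otherwise the first term dominates the third. Put
$$k=\lfloor s/2\rfloor,\qquad\epsilon^2=\frac{\log p}{24n},\qquad\eta=k\epsilon^2\le\frac18,\qquad\alpha=\frac{\eta\tau}{\sqrt\Lambda}.$$
Let $P_\pm$ be $P_\Gamma$ for the matrix $\Gamma$ whose only nonzero entry is $\Gamma_{11}=\pm\alpha$. Let $b_\pm=\sqrt\Lambda\,e_1\mp\tau e_{K+1}$. Let $F_0$ have its first $k$ rows equal to $\sqrt{M/(4k)}\,e_1^\top$ and its other rows zero. Draw $\theta\in\mathbb R^p$ equal to $\epsilon$ on a uniformly random $k$-subset of $\{k+1,\dots,p\}$, and zero elsewhere. Consider the two priors
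$$P_*=P_\pm,\qquad\Psi^*=F_0+\theta b_\pm^\top .$$
Both are supported on $\mathcal M(0)$, because $\|\Psi^*\|_{op}\le\sqrt M/2+\sqrt{2\eta\Lambda}\le\sqrt M$. On their first $k$ rows, targets from opposite priors are $\alpha\sqrt{Mk}$ apart in $\ell_1/\ell_2$ norm. This corresponds to $\varrho^2\asymp(M\tau^2/\Lambda)(s\log p/n)^2$. It remains to show that the two mixtures are close.

Subtract $XF_0$ from $Y$. Given $\theta$, each observation is a centered Gaussian pair. Its feature covariance is $I_p$, its cross-covariance is $\theta b_\pm^\top$, and its response covariance is
$$\bar\Sigma=\tau^2I_m+\Lambda P_\pm+\eta\,b_\pm b_\pm^\top .$$
The choice of $\alpha$ cancels the off-diagonal entries, so $\bar\Sigma$ is the same diagonal matrix for both signs. Since $\bar\Sigma_{11}\ge\Lambda/2$ and $\bar\Sigma_{K+1,K+1}\ge\tau^2$, we have $\beta:=b_\pm^\top\bar\Sigma^{-1}b_\pm\le3$.

Let $\mathbb P_0$ be the law with the same two marginals and zero cross-covariance. For centered Gaussian densities $p_0,p_1,p_2$ with covariances $I$, $I+\Delta_1$, $I+\Delta_2$ and $\|\Delta_i\|_{op}<1$, direct integration gives
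$$\int p_1p_2/p_0=\det(I-\Delta_1\Delta_2)^{-1/2}.$$
In our case, after whitening, this equals $(1-\beta\theta^\top\theta')^{-1}$ for two draws $\theta,\theta'$. Let $H$ be the overlap of two independent supports. Each mixture $\mathbb P_\pm$ satisfies
$$1+\chi^2(\mathbb P_\pm,\mathbb P_0)=\mathbb E(1-\beta\epsilon^2H)^{-n}\le\mathbb E\,p^{H/4}\le\Big(1+\frac{kp^{1/4}}{p-k}\Big)^k\le\exp(p^{-1/12}/2).$$
The second inequality is the comparison of sampling without and with replacement [25, Theorem 4], and the third uses $s^3\le p$.

For $p\ge C_2$, both mixtures are within $1/6$ of $\mathbb P_0$ in total variation. Every test between them therefore has an error probability of at least $1/3$, which proves the claim. ∎

## Appendix B. Auxiliary proofs and technical lemmas

**Lemma 2.** Let $V\in\mathbb R^{n\times k}$ have independent centered $\sigma$ sub-Gaussian rows, and let $\Pi$ be a fixed orthogonal projection of rank at most $k'$. For $x\ge1$, each of the following holds with probability at least $1-e^{-x}$:
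$$\|\Pi V\|_F^2\le C\sigma^2(kk'+x),\qquad\|\Pi V\|_{(j)}^2\le C\sigma^2\{j(k+k')+x\},$$
$$\|E^\top\Pi E-\operatorname{tr}(\Pi)\Sigma_E\|_{(2K)}\le C\gamma^2\big\{\sqrt{k'(Km+x)}+Km+x\big\}.$$

*Proof.* For fixed $U$ with $\|U\|_F=1$, the variable $\langle U,\Pi V\rangle$ is $\sigma$ sub-Gaussian. A $1/2$-net of the unit sphere in dimension $kk'$ gives the first bound.

By [21, Lemma 3.1], the $k'\times k$ matrices of rank at most $j$ and unit Frobenius norm have a $1/4$-net of size at most $36^{(k+k'+1)j}$. A difference of two such matrices is a sum of two orthogonal matrices of rank at most $j$. Hence the supremum of a linear form is at most twice its maximum on the net. This gives the second bound.

For the third, $\langle U,E^\top\Pi E\rangle$ is a quadratic form in the independent entries of $E$. Its matrix has Frobenius norm at most $\sqrt{k'}$ and operator norm at most $1$. By the Hanson–Wright inequality [22], it deviates from its mean by more than $C\gamma^2(\sqrt{k'y}+y)$ with probability at most $2e^{-y}$. Take a union bound over the net of $m\times m$ matrices of rank at most $2K$. ∎

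**Lemma 3.** Suppose Assumption 1 holds and $K+d\log p\le c_1n$. With probability at least $1-C/p$, for all $S'\subseteq S$ with $|S|\le d$ and all $v\in\mathbb R^m$,
$$\|W\|_{op}^2\le2n,\qquad\|E\|_{op}^2\le C\gamma^2(n+m),\qquad\|Q_SNv\|_2^2\ge\frac n2\|Bv\|_2^2, \tag{B.1}$$
$$\|\Pi_SW\|_{op}^2\le C(K+d\log p),\qquad\|\Pi_SW\|_F^2\le Cd(K+\log p), \tag{B.2}$$
$$\|(\Pi_S-\Pi_{S'})E\|_F^2\le C\gamma^2(|S\setminus S'|\,m+d\log p). \tag{B.3}$$

*Proof.* There are at most $e^{Cd\log p}$ pairs $(S',S)$. So (B.2), (B.3) and the bound on $\|E\|_{op}$ follow from Lemma 2.

By [20, Theorem 5.39], the singular values of an $n\times k$ matrix with independent isotropic sub-Gaussian rows lie within $C\sqrt k+y$ of $\sqrt n$, with probability at least $1-2e^{-cy^2}$. For small $c_1$, this gives $\frac34nI\preceq W^\top W\preceq2nI$.

Let $\Pi$ project onto the span of the columns of $X_S$ and $XF^*P_*$. This projection is deterministic and has rank at most $d+K$. By Lemma 2, simultaneously for all $S$,
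$$\|\Pi W\|_{op}^2\le C(K+d\log p)\le n/4 .$$
Therefore
$$\|Q_SNv\|_2^2\ge\|(I-\Pi)WBv\|_2^2\ge\frac n2\|Bv\|_2^2 .\qquad∎$$

**Lemma 4.** Suppose $\max_j\|X_j\|_2^2\le2n$ and $\phi(d)\ge\phi$ for some integer $d\ge1+256s/\phi$. Suppose the response in (2.2) equals $X\Theta^*+\Xi+\widetilde E$, where
$$\|\Xi\|_F^2\le ns\lambda^2,\qquad\max_j\|X_j^\top\widetilde E\|_2\le n\lambda/4 .$$
Then $\Delta=\widetilde\Theta-\Theta^*$ satisfies $\|\Delta\|_F\le16\lambda\sqrt s/\phi$ and $\|\Delta\|_{\ell_1/\ell_2}\le68\lambda s/\phi$.

*Proof.* Assume $\Delta\ne0$. We first use the sampling argument of [26]. Draw $d$ rows of $\Delta$ independently, with probabilities proportional to their norms. Let $V_i$ be the $p\times m$ matrix that keeps only the $i$th drawn row, rescaled to norm $\|\Delta\|_{\ell_1/\ell_2}$. Then $\mathbb EV_i=\Delta$.

The quadratic form of $X^\top X/n-\phi I$ is nonnegative at $\sum_iV_i$, which has at most $d$ nonzero rows. Taking expectations gives
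$$\phi\|\Delta\|_F^2\le\frac1n\|X\Delta\|_F^2+\frac{2}{d-1}\|\Delta\|_{\ell_1/\ell_2}^2. \tag{B.4}$$

Put $y=\|\Delta\|_F$ and $w=\lambda\sqrt s$. Comparing the objective in (2.2) at $\widetilde\Theta$ and at $\Theta^*$ yields
$$\frac1{2n}\|X\Delta\|_F^2+\frac\lambda2\|\Delta\|_{\ell_1/\ell_2}\le\frac2n\|\Xi\|_F^2+2\lambda\|\Delta_{S_*}\|_{\ell_1/\ell_2}\le2w^2+2wy. \tag{B.5}$$
If $y\ge w$, then $\|X\Delta\|_F^2/n\le8wy$ and $\|\Delta\|_{\ell_1/\ell_2}\le8\sqrt s\,y$. Display (B.4) then gives $\phi y^2\le8wy+\phi y^2/2$. So $y\le16w/\phi$ in all cases. Substituting this in (B.5) proves the second bound. ∎
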